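# A SHORT PROOF OF THE LAW OF THE ITERATED LOGARITHM FOR FUNCTIONS OF ORDER STATISTICS

Claude

*Autonomous unpublished manuscript*

Wellner's law of the iterated logarithm for linear combinations of functions of order statistics is given a short proof under its original boundedness, smoothness and convergence assumptions. These allow unbounded scores, functions that change with the sample size, and finitely many weighted quantiles. The proof rests on (1) one almost sure bound for the weighted empirical process, proved here by symmetrization, and (2) the classical law of the iterated logarithm for i.i.d. real random variables. The "nearly linear" bounds that the argument requires are algebraic consequences of (1).

## 1. Introduction

In Theorem 4 of [15], Wellner obtained the iterated logarithm counterpart of a central limit theorem of Shorack [11]. This note gives a simpler proof of that result, which is restated with its four assumptions in Section 4 (Theorem 3).

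Let $\xi_1,\xi_2,\dots$ be independent uniform $(0,1)$ rv's. The first $n$ of them have empirical df $\Gamma_n$ and order statistics $\xi_{n1}\le\dots\le\xi_{nn}$. Write $U_n(t)=n^{1/2}(\Gamma_n(t)-t)$ and, for $n\ge3$, $b_n=(2\log\log n)^{1/2}$. The statistic to be studied is

$$
T_n=n^{-1}\sum_{i=1}^n c_{ni}\,g_n(\xi_{ni})+\sum_{k=1}^{\kappa}d_{nk}\,g_n(\xi_{n,[np_k]+1}).\tag{1}
$$

The $c_{ni}$, the $d_{nk}$ and the points $0<p_1<\dots<p_\kappa<1$ are nonrandom. Each $g_n$ belongs to $\mathscr G$, the class of left continuous functions on $(0,1)$ with bounded variation on compact subintervals.

The proof in [15] has three main ingredients. The first is James's functional law of the iterated logarithm for the weighted empirical process [6]. The second is a set of almost sure "nearly linear" bounds for $\Gamma_n$, derived from moment bounds for beta rv's and the inequalities of Birnbaum–Marshall, von Bahr–Esseen and Skorohod. The third is a functional law for the quantile process. The treatment in Shorack and Wellner [13, Chapter 19] approximates the statistic by an i.i.d. sum, as we do, but still draws on the weighted law of the iterated logarithm and on separately established nearly linear bounds. For a fixed function $g_n=g$ and more restricted scores, see Boos [2] (bounded scores) and Li, Rao and Tomkins [8] (Lipschitz scores). Related invariance principles are in Sen [10].

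Here one boundedness statement, Lemma 1, replaces all three ingredients. The main point is that the nearly linear bounds need no probabilistic proof of their own. For $\alpha<\frac12$ and large $n$, Lemma 1 gives $|\Gamma_n(t)-t|\le(t/n)^\alpha$. A nonzero value of $\Gamma_n$ is at least $1/n$, so at such a value
$$|\Gamma_n(t)-t|\le(t\,\Gamma_n(t))^\alpha .$$
This symmetric inequality bounds $\Gamma_n(t)/t$ from above and from below (Section 2). The same lemma, centered at $p_k$, handles the quantiles (Section 3). The theorem then follows from Fubini's theorem and dominated convergence, with no boundary terms and no compactness in function space.

Lemma 1 is not a new result: it follows from [6], and the method of proof by symmetrization and Lévy's inequality is that of Marcus and Zinn [9]. We prove it in full. The integral representation in Section 4 goes back to [11] (see also [2] and [13]), and the Cauchy–Schwarz description of the limit set follows [15]. Our contribution is the reduction of everything else to Lemma 1, and in particular the deduction of Theorem 1, which we have not seen elsewhere.

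Besides the strong law of large numbers and elementary measure theory, three classical facts are used.

**(A)** *Lévy's inequality* [7, Proposition 2.3]. If $Z_1,\dots,Z_m$ are independent symmetric random vectors in a finite dimensional normed space, then
$$P\big(\max_{j\le m}\|Z_1+\dots+Z_j\|>x\big)\le2P\big(\|Z_1+\dots+Z_m\|>x\big).$$

**(B)** *Hoeffding's inequality* [5]. If the $\varepsilon_i$ are independent fair signs and the $w_i$ are constants, then $P(|\sum_1^m w_i\varepsilon_i|>x)\le2\exp(-x^2/(2\sum_1^m w_i^2))$.

**(C)** *The Hartman–Wintner–Strassen law* [4], [14]; see [3] for a short proof. If $Y_1,Y_2,\dots$ are i.i.d. real rv's with mean zero and variance $\sigma^2<\infty$, then with probability one the sequence $\sum_1^nY_i/(n^{1/2}b_n)$ is bounded and has limit set $[-\sigma,\sigma]$.

We discard the null set on which two of the $\xi_i$ coincide. The letter $C$ denotes finite constants that may depend on the sample point and on fixed parameters, but not on $n$ or on the variables $t,u,v$.

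## 2. Almost sure bounds for the empirical df

**LEMMA 1.** *Fix $0<\alpha<\frac12$ and $0\le p\le1$. With probability one,*

$$
|U_n(t)-U_n(p)|\le Cb_n|t-p|^\alpha\qquad\text{for all } n\ge3,\ 0\le t\le1.\tag{2}
$$

PROOF. It is enough to treat $p=0$. Indeed, for $t>p$ the increment $\Gamma_n(t)-\Gamma_n(p)$ is a.s. the empirical df, at $t-p$, of the uniform rv's $\xi_i-p \pmod 1$. For $t<p$ the increment $\Gamma_n(p)-\Gamma_n(t)$ is the left limit, at $p-t$, of the empirical df of the uniform rv's $p-\xi_i\pmod 1$.

Put $\|f\|=\sup_{0<t\le1}t^{-\alpha}|f(t)|$ and $a_n=n^{1/2}b_n$. Take fair signs $\varepsilon_i$, independent of each other and of the $\xi_i$, and let

$$
S_n(t)=\sum_{i=1}^n(1\{\xi_i\le t\}-t),\qquad R_n(t)=\sum_{i=1}^n\varepsilon_i1\{\xi_i\le t\}.
$$

We must show that $\|S_n\|=O(a_n)$ a.s., and we first show this for $R_n$.

Condition on the $\xi_i$. Since $E\xi_1^{-2\alpha}<\infty$, the strong law gives a finite $\Lambda$ with $\sum_1^m\xi_i^{-2\alpha}\le\Lambda m$ for every $m$. Fix $m$, let $\varepsilon_{mi}$ be the sign attached to $\xi_{mi}$, and set $W_j=\sum_{i\le j}\varepsilon_{mi}\xi_{mi}^{-\alpha}$, with $W_0=0$. If $[0,t]$ contains exactly $j\ge1$ of the first $m$ observations, summation by parts gives

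$$
|R_m(t)|=\Big|\sum_{i\le j}\xi_{mi}^\alpha(W_i-W_{i-1})\Big|\le2\xi_{mj}^\alpha\max_{i\le j}|W_i|\le2t^\alpha\max_{i\le m}|W_i|.
$$

Thus $\|R_m\|\le2\max_{i\le m}|W_i|$. Using (A) twice and then (B), the conditional probabilities satisfy

$$
P\big(\max_{n\le m}\|R_n\|>2x\big)\le2P\big(\max_{i\le m}|W_i|>x\big)\le4P(|W_m|>x)\le8e^{-x^2/(2\Lambda m)}.
$$

For $x=(2\Lambda)^{1/2}a_m$ the right side is $8(\log m)^{-2}$, which is summable along $m=4,8,16,\dots$. Since $a_n$ increases and $a_{2n}/a_n$ is bounded, the Borel–Cantelli lemma gives $\|R_n\|=O(a_n)$ a.s.

To remove the signs, build $S_n'$ and $R_n'$ from an independent copy $(\xi_i')$ of the observations, keeping the same $\varepsilon_i$. Exchanging $\xi_i$ and $\xi_i'$ whenever $\varepsilon_i=-1$ shows that the sequences $(S_n-S_n')$ and $(R_n-R_n')$ have the same law. Hence
$$K=\sup_{n\ge3}\|S_n-S_n'\|/a_n<\infty\quad\text{a.s.}$$
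By Fubini's theorem, for almost every fixed sequence $(\xi_i)$ there is a $c$ with $P'(K\le c)>\frac14$, where $P'$ refers to $(\xi_i')$ alone. For any given $n$ and $t$, Chebyshev's inequality gives $P'(|S_n'(t)|\le2(nt)^{1/2})\ge\frac34$. These two events must intersect, so

$$
|S_n(t)|\le c\,a_nt^\alpha+2(nt)^{1/2}\le(c+2/b_3)\,a_nt^\alpha .
$$

As $c$ does not depend on $n$ or $t$, this proves the lemma. ∎

Since $U_n(0)=U_n(1)=0$, the cases $p=0$ and $p=1$ together show that, with probability one,

$$
|U_n(t)|\le Cb_n[t(1-t)]^\alpha\qquad\text{for all } n\ge3,\ 0\le t\le1.\tag{3}
$$

The nearly linear bounds follow from (3) by algebra.

**THEOREM 1.** *Fix $0<\alpha<\frac12$ and put $\eta=(1-2\alpha)/\alpha$. With probability one there is an $N$ such that, for $n\ge N$, $0<t<1$ and every $v$ in the closed interval with endpoints $t$ and $\Gamma_n(t)$,*

$$
\frac vt\vee\frac tv\le2^{1/\alpha}\,t^{-\eta}\qquad\text{if } v\ge\frac1{2n},\tag{4}
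$$

$$
\frac{1-v}{1-t}\vee\frac{1-t}{1-v}\le2^{1/\alpha}(1-t)^{-\eta}\qquad\text{if } 1-v\ge\frac1{2n}.\tag{5}
$$

PROOF. We have $b_nn^{-1/2}=o(n^{-\alpha})$. So by (3) there is an $N$ such that $|\Gamma_n(t)-t|\le[t(1-t)/(2n)]^\alpha$ for all $n\ge N$ and all $t$. If $v\ge1/(2n)$, it follows that $|v-t|\le(tv)^\alpha$. Also $t\wedge v\le(tv)^{1/2}\le(tv)^\alpha$. Write $x=t\vee v$ and $r=x/(t\wedge v)$, so that $tv=x^2/r$. Adding the two inequalities gives

$$
x\le2(tv)^\alpha=2x^{2\alpha}r^{-\alpha}.
$$

Hence $r^\alpha\le2x^{2\alpha-1}\le2t^{2\alpha-1}$, which is (4). The same computation with $1-t$ and $1-v$ gives (5). ∎

**REMARK 1.** Taking $v=\Gamma_n(t)$ in (4) gives, for $n\ge N$,
$$2^{-1/\alpha}t^{1+\eta}\le\Gamma_n(t)\le2^{1/\alpha}t^{1-\eta}\qquad\text{whenever }\Gamma_n(t)>0.$$
Since $\eta\to0$ as $\alpha\uparrow\frac12$, these are the bounds near zero for $\Gamma_n$ in Theorem 1 of [15]. Sharper bounds are known [12], but are not needed here.

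## 3. A linear approximation for sample quantiles

The second sum in (1) requires only the following weak form of Bahadur's representation [1].

**THEOREM 2.** *Fix $0<p<1$ and let $y_n=\xi_{n,[np]+1}$. With probability one, $y_n\to p$ and*

$$
n^{1/2}(y_n-p)=-U_n(p)+o(b_n)=O(b_n).
$$

PROOF. Since $|\Gamma_n(y_n)-p|\le1/n$, we have $n^{1/2}(y_n-p)=-U_n(y_n)+O(n^{-1/2})$. By (3) this is $O(b_n)$, so $y_n\to p$. Then (2) gives $|U_n(y_n)-U_n(p)|\le Cb_n|y_n-p|^\alpha=o(b_n)$. ∎

## 4. The law of the iterated logarithm for $T_n$

Call the intervals $((i-1)/n,\,i/n]$, $1\le i\le n$, *cells*, and let $J_n$ equal $c_{ni}$ on the $i$th cell. Fix a function $g\in\mathscr G$, a measurable function $J$ on $(0,1)$, and real constants $d_1,\dots,d_\kappa$. The measure $dg$ gives mass $g(y)-g(x)$ to $[x,y)$, and $|dg|$ is its total variation measure. The centering constants are

$$
\mu_n=\int_0^1g_n(u)J_n(u)\,du+\sum_{k=1}^\kappa d_kg_n(p_k).
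$$

Fix $M>0$, $\delta>0$ and real numbers $\beta_1,\beta_2$ (the $b_1,b_2$ of [15]). For $0<t<1$ define

$$
B(t)=Mt^{-\beta_1}(1-t)^{-\beta_2},\qquad q(t)=[t(1-t)]^{(1-\delta)/2},
$$
$$
D(t)=Mt^{-1/2+\beta_1+\delta}(1-t)^{-1/2+\beta_2+\delta}.
$$

The assumptions are those of [15].

**ASSUMPTION 1** (Boundedness). On $(0,1)$, the functions $g$ and $g_n$ are bounded in absolute value by $D$, and $J$ and $J_n$ by $B$. Moreover $\int Bq\,|dg|<\infty$.

**ASSUMPTION 2** (Smoothness). For $|dg|$-almost every $t$, the function $J$ is continuous at $t$ and $J_n\to J$ uniformly on some neighborhood of $t$.

**ASSUMPTION 3** (Convergence). $\int Bq\,|d(g_n-g)|\to0$.

**ASSUMPTION 4** (needed if $\kappa>0$). For each $k$, $d_{nk}-d_k=o(b_nn^{-1/2})$. The derivatives $g_n'$ exist and are uniformly equicontinuous on a neighborhood of $p_k$, with $g_n(p_k)\to g(p_k)$ and $g_n'(p_k)\to g'(p_k)$. When all $g_n$ equal $g$, the conditions on $g_n$ are replaced by the existence of $g'(p_k)$.

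It is convenient to combine the two parts of $T_n$ in one signed measure, finite on compact subsets of $(0,1)$:

$$
\nu(dt)=J(t)\,dg(t)+\sum_{k=1}^\kappa d_kg'(p_k)\,\delta_{p_k}(dt),
$$

where $\delta_p$ is the unit mass at $p$. With $e_t(x)=1\{x\le t\}-t$, define

$$
h(x)=\int e_t(x)\,\nu(dt),\qquad\sigma^2=\iint(s\wedge t-st)\,\nu(ds)\,\nu(dt).
$$

Expanding $\nu$ gives the three-term expression for $\sigma^2$ in [15]. Finally, let $\mathbb B$ be the set of absolutely continuous $f$ on $[0,1]$ with $f(0)=f(1)=0$ and $\int_0^1(f')^2\le1$.

**THEOREM 3** (Wellner). *Under Assumptions 1–4, with probability one*

$$
n^{1/2}(T_n-\mu_n)=-n^{-1/2}\sum_{i=1}^nh(\xi_i)+o(b_n),\tag{6}
$$

*and the sequence $\{n^{1/2}(T_n-\mu_n)/b_n,\ n\ge3\}$ is relatively compact with limit set*

$$
\mathbb L=\Big\{-\int Jf\,dg-\sum_{k=1}^\kappa d_kg'(p_k)f(p_k):f\in\mathbb B\Big\}=[-\sigma,\sigma].\tag{7}
$$

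*If $\sigma>0$, the value $\sup\mathbb L=\sigma$ is attained at the element of $\mathbb B$ given by*

$$
f_M(t)=-\frac1\sigma\Big\{\int(s\wedge t-st)J(s)\,dg(s)+\sum_{k=1}^\kappa d_kg'(p_k)(p_k\wedge t-p_kt)\Big\}.
$$

PROOF. Let $\beta=|\beta_1|\vee|\beta_2|$. Choose $\alpha<\frac12$ so close to $\frac12$ that $\alpha-\beta\eta\ge(1-\delta)/2$, with $\eta$ as in Theorem 1. Fix a sample point at which (3), Theorem 1, and Theorem 2 for $p_1,\dots,p_\kappa$ all hold. Take $n\ge N$ so large that $\int Bq\,|dg_n|<\infty$, as Assumptions 1 and 3 permit.

*Domination.* Let $0<t<1$, and let $u$ lie strictly between $t$ and $\Gamma_n(t)$. If $u$ and $t$ are in the same cell, then $|J_n(u)|=|J_n(t)|\le B(t)$. Otherwise the whole cell of $u$ lies between $t$ and $\Gamma_n(t)$, because $\Gamma_n(t)$ is a multiple of $1/n$. The midpoint $v$ of that cell then satisfies both (4) and (5), so

$$
|J_n(u)|=|J_n(v)|\le B(v)\le CB(t)[t(1-t)]^{-\beta\eta}.
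$$

In either case, (3) and the choice of $\alpha$ give

$$
\big(|J_n(u)|+|J(t)|\big)\,|U_n(t)|\le Cb_nB(t)q(t).\tag{8}
$$

Let $A_n(t)$ be the average of $J_n$ over the interval between $t$ and $\Gamma_n(t)$, with $A_n(t)=J(t)$ when $\Gamma_n(t)=t$. By (8),

$$
(|A_n|+|J|)\,|U_n|/b_n\le CBq\qquad\text{on }(0,1).\tag{9}
$$

*The first sum.* For $u$ in the $i$th cell, $t<\xi_{ni}$ if and only if $\Gamma_n(t)<u$. Hence

$$
g_n(\xi_{ni})-g_n(u)=\int\big(1\{\Gamma_n(t)<u\}-1\{t<u\}\big)\,dg_n(t).
$$

Multiply by $n^{1/2}J_n(u)$ and integrate over $u\in(0,1)$. By (8), the double integral of the absolute value is at most $Cb_n\int Bq\,|dg_n|<\infty$. Also $g_nJ_n$ is integrable, being bounded by $BD$. Fubini's theorem therefore gives

$$
\begin{aligned}
n^{1/2}\Big(n^{-1}\sum_{i=1}^nc_{ni}g_n(\xi_{ni})-\int_0^1g_nJ_n\,du\Big)
&=n^{1/2}\int\Big(\int_{\Gamma_n(t)}^tJ_n(u)\,du\Big)dg_n(t)\\
&=-\int A_nU_n\,dg_n .
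\end{aligned}\tag{10}
$$

By (9),

$$
\frac1{b_n}\Big|\int A_nU_n\,dg_n-\int JU_n\,dg\Big|\le C\int Bq\,|d(g_n-g)|+\int|A_n-J|\,\frac{|U_n|}{b_n}\,|dg|.
$$

The first term tends to zero by Assumption 3. In the second, $|U_n|/b_n$ is bounded and $\Gamma_n(t)\to t$ by (3), so the integrand tends to zero $|dg|$-a.e. by Assumption 2. By (9) it is dominated by the $|dg|$-integrable function $CBq$. Thus (10) equals $-\int JU_n\,dg+o(b_n)$.

*The second sum.* Let $y_n=\xi_{n,[np_k]+1}$, so that $y_n\to p_k$. Assumption 4 gives

$$
g_n(y_n)-g_n(p_k)=(g'(p_k)+o(1))(y_n-p_k),
$$

by the mean value theorem or, when all $g_n=g$, by the definition of the derivative. In particular $g_n(y_n)$ is bounded, so $n^{1/2}(d_{nk}-d_k)g_n(y_n)=o(b_n)$. Theorem 2 now gives

$$
n^{1/2}\big(d_{nk}g_n(y_n)-d_kg_n(p_k)\big)=-d_kg'(p_k)U_n(p_k)+o(b_n).
$$

Adding the two sums, we obtain

$$
n^{1/2}(T_n-\mu_n)=-\int U_n\,d\nu+o(b_n).\tag{11}
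$$

*The limit set.* We have $\int_0^1e_t\,dx=0$ and $\int_0^1e_se_t\,dx=s\wedge t-st$. In particular $e_t$ has $L^2(0,1)$ norm $[t(1-t)]^{1/2}\le q(t)$, which is $|\nu|$-integrable by Assumption 1. By Minkowski's inequality, $x\mapsto\int|e_t(x)|\,|\nu|(dt)$ belongs to $L^2(0,1)$. This shows that $h$ is defined a.e. and justifies the remaining interchanges of integrals. We get

$$
\int_0^1h\,dx=0,\qquad\int_0^1h^2\,dx=\sigma^2<\infty,\qquad\int U_n\,d\nu=n^{-1/2}\sum_{i=1}^nh(\xi_i)\quad\text{a.s.}
$$

So (11) is (6), and (C) gives relative compactness with limit set $[-\sigma,\sigma]$.

It remains to identify $\mathbb L=\{-\int f\,d\nu:f\in\mathbb B\}$. Every $f\in\mathbb B$ satisfies $f(t)=\int_0^1f'e_t\,dx$, whence $\int f\,d\nu=\int_0^1f'h\,dx$. The Cauchy–Schwarz inequality gives $\mathbb L\subset[-\sigma,\sigma]$, which proves (7) when $\sigma=0$. If $\sigma>0$, then

$$
f_M(t)=-\sigma^{-1}\int_0^1h\,e_t\,dx=-\sigma^{-1}\int_0^th\,dx .
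$$

Hence $f_M\in\mathbb B$ and $-\int f_M\,d\nu=\sigma^{-1}\int_0^1h^2\,dx=\sigma$. The functions $cf_M$ with $|c|\le1$ give every point of $[-\sigma,\sigma]$. ∎

**REMARK 2.** The envelope $D$ entered the proof only to make $g_nJ_n$ integrable. The bounds by $D$ in Assumption 1 may therefore be replaced by $\int_0^1|g_nJ_n|\,du<\infty$ for each $n$.

## 5. An example

Formula (6) often gives $\sigma^2$ without a double integration.

**EXAMPLE 1** (Exponential scores). Let $X_{n1}\le\dots\le X_{nn}$ be the order statistics of the first $n$ terms of an i.i.d. standard exponential sequence, and let

$$
T_n=-n^{-1}\sum_{i=1}^n\log\Big(1-\frac i{n+1}\Big)X_{ni}.
$$

Here $\kappa=0$ and $g_n(t)=g(t)=J(t)=-\log(1-t)$. Since $0\le J_n(t)\le\log(2/(1-t))$, the assumptions hold with $\beta_1=0$, $\beta_2=\delta=\frac18$ and $M$ large. The measure $\nu$ is $d(g^2/2)$, so $h=1-g^2/2$ and $\sigma^2=\operatorname{Var}(X_1^2/2)=5$. With probability one, $n^{1/2}(T_n-\mu_n)/b_n$ is relatively compact with limit set $[-\sqrt5,\sqrt5]$.
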